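# Random quotas are asymptotically minimax among all training schemes in two sparse classification models

Claude

*Autonomous unpublished manuscript*

Consider two populations $\Omega_1,\Omega_2$ with known prior probabilities $\pi_1,\pi_2>0$. The feature vector $X\in\mathbb R^p$ of an individual from $\Omega_i$ has distribution $P_i$. A classifier is identified with the region $A$ on which it decides for $\Omega_1$. After a shift and a rescaling of the allocation costs, its risk is
$$R(A)=l_1P_1(A^c)+l_2P_2(A),\qquad l_i>0,\quad l_1+l_2=1,$$
where $l_i$ is proportional to $\pi_i$ times the extra cost of misclassifying a member of $\Omega_i$. A minimiser $A_B$ is a Bayes region, $R_B=R(A_B)$ is the Bayes risk, and $\mathcal E(A)=R(A)-R_B$ is the regret.

When $P_1,P_2$ are unknown, a rule chooses a region $\hat A$ from a training sample $T$ containing $M_i$ individuals from $\Omega_i$. Write $M=(M_1,M_2)$. The expected risk regret is $\mathrm{ERR}=E\,\mathcal E(\hat A)$, where the expectation covers the observations, their number and any randomisation.

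There are three classical ways to collect $T$. Separate sampling (SS) fixes $M_1$ and $M_2$. Mixture sampling (MS) fixes their sum. Double inverse sampling (DIS) draws from the mixture until both quotas $M_i\ge k_i$ are met.

More generally, a *scheme* decides at each step, from the data so far and an auxiliary randomisation, whether to stop or to take an independent observation from a population of its choice. It must stop almost surely throughout the model considered. We call a scheme *blind* if these decisions ignore the feature vectors. Since the $\pi_i$ are known, SS, MS and DIS are blind schemes.

For a regular parametric family of fixed dimension, Dučinskas [1] showed that the plug-in rule under DIS satisfies
$$\mathrm{ERR}\sim\frac12\sum_{i=1}^2a_iE(1/M_i)\sim\frac12\sum_{i=1}^2\frac{a_i}{d_i},\qquad d_i=\pi_i\max\Big(\frac{k_1}{\pi_1},\frac{k_2}{\pi_2}\Big),\tag{1}$$
with coefficients $a_i$ determined by the populations. He proposed using this expansion to find the best training scheme. Allocations for particular families were computed in [2, 3]. Since $1/m$ is convex, (1) suggests that a random sample size can only do harm. Wolfowitz's theorem [4], that a fixed size is minimax for sequential estimation of a normal mean, points the same way.

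This paper finds the asymptotically best scheme when only $s\ll p$ features matter and schemes are compared by their minimax ERR. We treat two models: normal populations with identity covariance and a sparse mean difference, and arbitrary populations with a sparse linear Bayes rule.

In both models the lesson of (1) is reversed. The expectation over the sample size is replaced by a weak-$L^1$ norm, which can reward randomness. The optimum over *all* schemes is attained by drawing the quotas at random before sampling starts. For the same minimax regret, fixed quotas need on average **twice** as many observations in the first model and **three times** as many in the second.

For a fixed sample size, the order of the minimax regret of sparse classification is known [5, 6]. So is its order for Vapnik–Chervonenkis (VC) classes at every level of the best risk [7]. Exact constants are known for sparse normal means [8] and for the class of all rules on a finite set [9]. We know of no earlier determination of the optimum over sequential schemes in the models considered here.

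Several ideas are borrowed:

- The lower bound uses the strong converse of coding theory, which underlies the "all-or-nothing" phenomenon [10].
- The upper bound uses an area identity of the kind found in [11] and, for the Gaussian width, in [12].
- The Gaussian approximation uses Lindeberg's method with a smoothed maximum [15, 16].
- Random stopping occurs in online-to-batch conversion [13] and in variable-length coding [14].

The following notation is used. Put $D=s\ln(p/s)$, and let $\varphi,\Phi$ be the standard normal density and distribution function. The two models are:

**(N)** $P_i=N(\mu_i,I_p)$, where $\delta=\mu_1-\mu_2$ has at most $s$ nonzero coordinates and $\|\delta\|=\Delta>0$.

**(L)** $P_1,P_2$ are arbitrary, except that $R_B\le\beta$ and some Bayes region is a half-space $\{x:u^\top x>u_0\}$ with at most $s$ nonzero coordinates in $u$. Here $0<\beta\le\min(l_1,l_2)$. The largest value of $\beta$ places no restriction on $R_B$.

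For $m=(m_1,m_2)$ define
$$\tau^2(m)=\frac{v_1}{m_1}+\frac{v_2}{m_2},\qquad \rho(m)=\kappa\,\big(D\tau^2(m)\big)^r,\qquad q=1+\frac1r,$$
with the constants below, where $z_0=\Delta^{-1}\ln(l_2/l_1)$.

| Model | $v_i$ | $\kappa$ | $r$ | $q$ |
|---|---|---|---|---|
| (N) | $1$ | $l_1\varphi(z_0-\Delta/2)/\Delta$ | $1$ | $2$ |
| (L) | $l_i$ | $\sqrt{\beta/2}$ | $1/2$ | $3$ |

For a given scheme, $\mathrm{ERR}^*$ is the infimum over all rules of the supremum of ERR over the model. For a random variable $Y\ge0$ put
$$\|Y\|_*=\sup_{y>0}\,y\,P(Y\ge y).$$
Given nominal sizes $d=(d_1,d_2)$, let
$$\omega_i=\frac{v_i}{d_i\tau^2(d)},\qquad \xi_M=\omega_1\frac{M_1}{d_1}+\omega_2\frac{M_2}{d_2}.$$
Since $\omega_1+\omega_2=1$, the variable $\xi_M$ is the relative size of the sample.

All limits are taken under the following conditions R:

a) $\pi_i,l_i,\Delta,\beta$ are fixed;

b) $p/s\to\infty$ and $d_0/D\to\infty$, where $d_0=\min(d_1,d_2)$;

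c) in model (N) only, $s\to\infty$.

Thus $\varepsilon=1/\ln(p/s)+\sqrt{D/d_0}$ tends to zero. The letter $C$ denotes constants independent of $p,s,d$.

**THEOREM 1.** *Assume R in model (N) or (L). Let a blind scheme satisfy $(M_1/d_1,M_2/d_2)\to(\xi,\xi)$ in distribution, and suppose that $P(\min_iM_i/d_i<c)=o(\rho(d))$ for some $c>0$. Then*
$$\mathrm{ERR}^*\sim\rho(d)\,\|\xi^{-r}\|_*=\rho(d)\,\sup_{t>0}\frac{P(\xi\le t)}{t^r}.$$

**THEOREM 2.** *Assume R in model (N) or (L).*

*(a) Every scheme, blind or not, with $E\xi_M\le1+o(1)$ uniformly over the model satisfies*
$$\mathrm{ERR}^*\ge(1-o(1))\,\rho(qd).$$
*In particular, this holds if $EM_i\le d_i$ for $i=1,2$.*

*(b) Let $U$ be uniform on $(0,1)$ and put*
$$k_i=\big\lceil(qU^{1/r}+\varepsilon)\,d_i\big\rceil.\tag{2}$$
*Then $Ek_i\sim d_i$, and every blind scheme with $M_i\ge k_i$ satisfies $\mathrm{ERR}^*\le(1+o(1))\rho(qd)$.*

*(c) If a blind scheme has $E\xi_M\le1+o(1)$ and attains the bound in (a), then $\xi_M\to qU^{1/r}$ in distribution.*

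The optimal random factor is therefore $2U$ in model (N) and $3U^2$ in model (L).

**COROLLARY.** *Assume R in model (N) or (L), with $d_i=n\pi_i$.*

*(a) DIS with fixed quotas of comparable size and mean total size $(1+o(1))n$ has $\mathrm{ERR}^*\sim\rho(d)$.*

*(b) DIS with the random quotas (2) also has mean total size $(1+o(1))n$, but $\mathrm{ERR}^*\sim\rho(qd)$.*

*(c) No stopping rule for sampling from the mixture, with mean total size at most $n$ throughout the model, is asymptotically better than the scheme in (b).*

The upper bound in model (L) comes from a nonasymptotic result for arbitrary VC classes. As usual, a class is assumed to have a countable subclass of which all its indicators are pointwise limits. Let $\nu=\min(l_1P_1,l_2P_2)$, a measure of total mass $R_B$. Let $W$ be the centred Gaussian process with $EW(f)W(g)=\int fg\,d\nu$.

**THEOREM 3.** *Let a class $\mathcal A$ of VC dimension at most $V$, $V\ge1$, contain a Bayes region, and put $w=E\sup_{A\in\mathcal A}W(1_A)$. Under a blind scheme with $M_i\ge1$, let $\hat A$ minimise $l_1\hat P_1(A^c)+l_2\hat P_2(A)$ over $\mathcal A$, where $\hat P_i$ are the empirical distributions. Put $\tau^2=l_1/M_1+l_2/M_2$. Then, for $0<\eta\le1/2$ and an absolute constant $C$,*
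$$\mathrm{ERR}\le\frac{w\,\|\tau\|_*}{1-\eta}+\frac C\eta\,E\big[(V\tau^2)^{5/8}+\tau\big].$$

*Proof.* Put $\phi_A=1_A-1_{A_B}$ and $G_i=l_iP_i-\nu$. Then
$$\mathcal E(A)=-(l_1P_1-l_2P_2)(\phi_A)=(G_1+G_2)(\phi_A^2).$$
For $u\ge0$ define
$$F(u)=E\sup_A\,[W(\phi_A)-u\,\mathcal E(A)].$$
This function is convex and nonincreasing, and $F(0)=w$. It is nonnegative because $A_B\in\mathcal A$. Hence $h=-F'_+$ is nonnegative and nonincreasing, and
$$\int_0^\infty h(u)\,du\le w.\tag{3}$$
We show that $h$ approximately bounds the learning curve. The area bound (3) will then give the theorem.

Condition on $M=m$ and put $\alpha=\tau\sqrt V$. Suppose first that $\alpha\le1$, and write $\Lambda=\ln(e/\alpha)$. Let
$$Z(A)=l_1(\hat P_1-P_1)(\phi_A)-l_2(\hat P_2-P_2)(\phi_A),\qquad \hat F(a)=E\sup_A\,[Z(A)-a\,\mathcal E(A)].$$
We claim that
$$|\hat F(a)-\tau F(a/\tau)|\le C(\alpha^{5/4}+\tau),\qquad \tfrac12\le a\le1.\tag{4}$$

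*Reduction to a finite class.* We use three standard facts ([16, Corollary 5.1], [17]).

- For every probability measure $Q$, the indicators of $\mathcal A$ and their differences have $L^2(Q)$ covering numbers at most $(C/t)^{CV}$ at radius $t\le1$.
- Over such differences $f$ with $Qf^2\le\sigma^2\le1$, a sample of size $k$ from $Q$ satisfies
$$E\sup|(\hat Q-Q)f|\le C\Big(\sigma\sqrt{\frac{V\ln(e/\sigma)}k}+\frac{V\ln(e/\sigma)}k\Big).$$
- If $\nu\le Q$, Dudley's bound gives $E\sup|W(f)|\le C\sigma\sqrt{V\ln(e/\sigma)}$ over the same functions. In particular, $w\le C\sqrt V$.

Choose $\mathcal N\subset\mathcal A$, containing $A_B$, with $\ln|\mathcal N|\le CV\Lambda$, such that every $A$ has a neighbour $A'\in\mathcal N$ with $(l_1P_1+l_2P_2)(A\triangle A')\le\alpha^2$. Then $|\mathcal E(A)-\mathcal E(A')|\le\alpha^2$.

Apply the second fact to $P_i$ with $\sigma^2=\min(1,\alpha^2/l_i)$, and the third to $l_1P_1+l_2P_2$ with $\sigma=\alpha$. They show that restricting the suprema to $\mathcal N$ changes each of $\hat F(a)$ and $\tau F(a/\tau)$ by at most $C\alpha^2\Lambda$.

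*Gaussian replacement.* Put $b=\alpha^{2/3}/\tau^2$ and
$$S(z)=b^{-1}\ln\sum_{A\in\mathcal N}\exp\{b(z_A-a\,\mathcal E(A))\}.$$
This differs from $\max_A(z_A-a\mathcal E(A))$ by at most $b^{-1}\ln|\mathcal N|\le C\alpha^{4/3}\Lambda$.

Let $\langle\cdot\rangle$ denote the average over $\mathcal N$ with weights proportional to the terms of the sum at $z$. The third derivative of $S(z+ty)$ in $t$ is $b^2$ times the third central moment of $y$ under the weights at $z+ty$. Jensen's inequality therefore gives, for $0\le t\le1$,
$$\Big|\frac{d^3}{dt^3}S(z+ty)\Big|\le8b^2\,\big\langle|y|^3e^{b|y|}\big\rangle\big\langle e^{b|y|}\big\rangle.$$

The vector $Z$ is a sum of independent centred vectors. The $m_i$ summands from $\Omega_i$ have coordinates bounded by $2l_i/m_i$. Replace them one at a time by Gaussian vectors with the same covariances. The Taylor terms of orders one and two cancel.

Let $y$ be either version of a summand; it is independent of the sum $z$ of the others. Since $bl_i/m_i\le1$, Cauchy–Schwarz gives
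$$E\,|y_A|^3e^{b|y_A|+b|y_{A'}|}\le C(l_i/m_i)^3\quad\text{for all }A,A'.$$
So $ES$ changes in total by at most
$$Cb^2\sum_im_i(l_i/m_i)^3\le Cb^2\tau^4=C\alpha^{4/3}.$$

*Simplifying the covariance.* Add to the Gaussian vector the term $\sum_il_im_i^{-1/2}N_iP_i(\phi_A)$, with independent standard normal $N_i$. This changes the expected maximum by at most $2\tau$. The new vector has covariance
$$\sum_i\frac{l_i}{m_i}(\nu+G_i)(\phi_A\phi_{A'}).$$
It is thus distributed as $\tau W+Z'$, where $Z'$ is centred Gaussian, independent of $W$, and $\operatorname{Var}Z'(A)\le\tau^2\mathcal E(A)$.

By Jensen's inequality, the presence of $Z'$ cannot lower the expected maximum. For the other direction take $\theta=\sqrt\alpha$ and write
$$\tau W+Z'-a\mathcal E=(1-\theta)(\tau W-a\mathcal E)+\theta\tau W+(Z'-\theta a\mathcal E).$$
The maximum of $\tau W-a\mathcal E$ is nonnegative. The second term contributes at most $\theta\tau w\le C\alpha^{3/2}$. For each $A$ we have $E\exp\{2\theta a\tau^{-2}(Z'-\theta a\mathcal E)\}\le1$, so the third contributes at most
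$$\frac{\tau^2\ln|\mathcal N|}{2\theta a}\le C\alpha^{3/2}\Lambda.$$
Adding the errors and using $\alpha^{4/3}\Lambda\le C\alpha^{5/4}$ proves (4).

*Averaging over the size.* The region $\hat A$ maximises $Z-\mathcal E$, so
$$\eta\,\mathcal E(\hat A)\le\sup\,(Z-(1-\eta)\mathcal E)-\sup\,(Z-\mathcal E).$$
By (4) and convexity of $F$,
$$E[\mathcal E(\hat A)\mid M=m]\le h\Big(\frac{1-\eta}\tau\Big)+\frac C\eta(\alpha^{5/4}+\tau).$$
This also holds for $\alpha>1$, since $\mathcal E\le1$. Let $u_y$ be the length of the interval $\{u:h(u)>y\}$. Then
$$Eh\Big(\frac{1-\eta}\tau\Big)\le\int_0^\infty P\Big(\tau\ge\frac{1-\eta}{u_y}\Big)dy\le\frac{\|\tau\|_*}{1-\eta}\int_0^\infty u_y\,dy.$$
The last integral equals $\int h$, which is at most $w$ by (3). ∎

**LEMMA 1.** *Assume R in model (N) or (L). If a blind scheme has $M_i\ge\varepsilon d_i$ and $\|\rho(M)\|_*=O(\rho(d))$, then*
$$\mathrm{ERR}^*\le\|\rho(M)\|_*+o(\rho(d)).$$

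*Proof.* Write $\tau=\tau(M)$ and $Y=\rho(M)/\rho(d)$. Then $Y\le\varepsilon^{-r}$ and $P(Y\ge y)\le C/y$. Hence, for fixed $a>0$,
$$EY\le C\ln\ln(p/s),\qquad EY^{1+a}\le C\varepsilon^{-ra},\qquad\text{and also}\quad\rho(d)\le C\varepsilon^{2r}.\tag{5}$$

*Model (L).* Let $\mathcal A$ be the class of sparse half-spaces. It is a union of $\binom ps$ classes of VC dimension $s+1$, so Sauer's lemma allows us to take $V\le CD$.

On each of these subclasses, $\sup_AW(1_A-\frac12)$ has mean at most $C\sqrt s$. By Gaussian concentration it is sub-Gaussian about its mean with variance parameter $R_B/4$. Therefore
$$w\le C\sqrt s+\Big(\frac\beta2\ln\binom ps\Big)^{1/2}=(1+o(1))\,\kappa\sqrt D.$$
By (5), the expectation in Theorem 3 is at most
$$C\rho(d)\big(\varepsilon^{1/8}+D^{-1/2}\ln\ln(p/s)\big)=o(\rho(d)).$$
It remains to let $\eta\to0$ slowly.

*Model (N).* Let $\bar X_i$ be the sample means. Write $\hat\delta=\bar X_1-\bar X_2=\delta+\tau N$, where $N$ is a standard normal vector independent of $M$. Put
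$$\gamma=\sqrt{2\ln(p/s)}+1,\qquad \tilde\delta_j=\hat\delta_j\,1\{|\hat\delta_j|>\gamma\tau\},\qquad \hat\mu=(\bar X_1+\bar X_2)/2,$$
and use the plug-in region
$$\hat A=\{x:\tilde\delta^\top(x-\hat\mu)>\ln(l_2/l_1)\}.$$

Let $e=\tilde\delta-\delta$. If $\delta_j\ne0$, then
$$e_j^2\le\tau^2N_j^2+\delta_j^2\,1\{\tau^2\ge\delta_j^2/(\gamma+|N_j|)^2\}.$$
Given $N_j$, the last term has mean at most $(\gamma+|N_j|)^2\|\tau^2\|_*$. If $\delta_j=0$, then $e_j=\tau N_j1\{|N_j|>\gamma\}$. Since
$$p\,EN_j^41\{|N_j|>\gamma\}\le Cp\gamma^3e^{-\gamma^2/2}\le Cs,\tag{6}$$
we obtain
$$E\|e\|^2\le s(\gamma+1)^2\|\tau^2\|_*+Cs\,E\tau^2.\tag{7}$$

To pass to the regret, put $\bar\mu=(\mu_1+\mu_2)/2$. For a unit vector $u$ and $t=u^\top\delta$, the region $\{u^\top(x-\bar\mu)>z\}$ has risk $l_1\Phi(z-t/2)+l_2\Phi(-z-t/2)$. This function of $(z,t)$ has bounded second derivatives, and its gradient at $(z_0,\Delta)$ is $(0,-\kappa\Delta)$. The regret of the region is therefore at most
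$$\kappa\Delta(\Delta-t)+C\{(z-z_0)^2+(\Delta-t)^2\}.\tag{8}$$

Condition on $M$ and set
$$Q=\sum_{\delta_j\ne0}(\gamma+|N_j|)^2+\sum_{\delta_j=0}N_j^2\,1\{|N_j|>\gamma\}.$$
By (6), $EQ^2\le CD^2$. Coordinatewise comparison gives
$$\|e\|^2\le\tau^2Q,\qquad |e^\top N|\le\tau Q,\qquad |\delta^\top e-\tau\delta^\top N|\le\tau^2Q.$$
Also $\hat\mu-\bar\mu=\theta\tau N+N'$, where $|\theta|\le1/2$ and $N'$ is centred Gaussian, independent of $N$, with covariance at most $\tau^2I_p$.

The event $\tau^2Q>\Delta^2/4$ has probability at most $CD^2\tau^4$. Outside it, $\hat A$ has the form above with
$$u=\frac{\tilde\delta}{\|\tilde\delta\|},\qquad z=\frac{\ln(l_2/l_1)+\tilde\delta^\top(\hat\mu-\bar\mu)}{\|\tilde\delta\|}.$$
The preceding estimates yield
$$|z-z_0|\le C\big(\tau|\delta^\top N|+\tau^2Q+|u^\top N'|\big),$$
$$\Delta-t\le\Delta-\sqrt{\Delta^2-\|e\|^2}\le\frac{\|e\|^2}{2\Delta}+C\|e\|^4.$$
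Inserting these in (8) and using (7), we get
$$\mathrm{ERR}\le\frac\kappa2s(\gamma+1)^2\|\tau^2\|_*+C\,E(s\tau^2+D^2\tau^4).$$
The first term is $(1+o(1))\|\rho(M)\|_*$. By (5), the second is at most
$$C\rho(d)\Big(\frac{\ln\ln(p/s)}{\ln(p/s)}+\varepsilon\Big)=o(\rho(d)).\qquad∎$$

The lower bounds use a form of the strong converse that remains valid under adaptive sampling and stopping.

**LEMMA 2.** *Let $0<\eta<1$, and let $Q_k=(Q_{k,1},Q_{k,2})$, $k=0,\dots,K$, be pairs of populations with $Q_{k,i}\ll Q_{0,i}$ and*
$$\int\Big(\frac{dQ_{k,i}}{dQ_{0,i}}\Big)^{\eta}dQ_{k,i}\le e^{\eta b_i},\qquad k\ge1,\quad i=1,2.$$
*Consider a scheme that stops almost surely under $Q_1,\dots,Q_K$, and put $I=b_1M_1+b_2M_2$. For any statistics $\psi_k\ge0$ with $\sum_{k=1}^K\psi_k\le1$,*
$$\frac1K\sum_{k=1}^KE_k\big[\psi_k\,1\{I\le(1-\eta)\ln K\}\big]\le2K^{-\eta^2/2}.$$

*Proof.* Let $L_k$ be the likelihood ratio of the observations under $Q_k$ against $Q_0$. As sampling proceeds, $L_k^\eta e^{-\eta I}$ is a nonnegative supermartingale under $Q_k$. Optional stopping and Markov's inequality give
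$$P_k\big(L_k>K^{1-\eta/2},\ I\le(1-\eta)\ln K\big)\le K^{-\eta^2/2}.$$
A change of measure gives
$$E_k\big[\psi_k1\{L_k\le K^{1-\eta/2}\}\big]\le K^{1-\eta/2}E_0\big[\psi_k1\{\text{sampling stops}\}\big].$$
Add these bounds and average over $k$. ∎

The next lemma builds populations from independent parts, each of which stays hidden until a prescribed sample size.

**LEMMA 3.** *Assume R in model (N) or (L). Fix $t_1,\dots,t_J>0$ and $0<\eta<1/3$. There is a prior on the model under which every scheme and rule have average ERR at least*
$$\rho(d)\Big\{\frac{1-3\eta}J\sum_{j=1}^J\frac{P(\xi_M\le t_j)}{t_j^{\,r}}-o(1)\Big\}.$$
*Here $P$ includes averaging over the prior, and $o(1)$ is uniform in the scheme and the rule.*

*Proof.* Write $\tau_0=\tau(d)$. In each model we use $B$ blocks, divided equally among the levels $j=1,\dots,J$. Block $c$ carries an index $h_c$, and these indices are independent and uniform on $\{1,\dots,K\}$. We will have $K\to\infty$ and $B\ln K\sim D$.

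*Model (L).* Take $B=sJ$ blocks $c=(a,j)$ with $a\le s$, and let $K=\lfloor(p/s)^{1/J}\rfloor$. Set
$$\theta_j^2=\frac{2(1-3\eta)\tau_0^2B\ln K}{\beta t_j}.$$
These numbers tend to zero by R.

An individual from $\Omega_i$ lies at a special point $o_i$ with probability $1-\beta/l_i$. Otherwise it receives a uniform block $c=(a,j)$ and a vector $\chi\in\{-1,1\}^K$. Relative to the uniform law, $\chi$ has density
$$1+\omega_1\theta_j\chi_{h_c}\ \text{ in }\Omega_1,\qquad 1-\omega_2\theta_j\chi_{h_c}\ \text{ in }\Omega_2.$$
Code the two decisions as $\pm1$. The Bayes decision in block $c$ is $\chi_{h_c}$, and $R_B\le\beta$.

Define one feature for each $a\le s$ and each $(g_1,\dots,g_J)\in\{1,\dots,K\}^J$. It equals $\chi_{g_j}$ in block $(a,j)$, zero in blocks with another first index, $1$ at $o_1$ and $-1$ at $o_2$. There are $sK^J\le p$ such features; let the remaining coordinates be zero.

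The Bayes decision is the sign of the sum of the $s$ features indexed by $(a;h_{a,1},\dots,h_{a,J})$. So these populations belong to (L). Revealing $(c,\chi)$ does not change the Bayes risk and can only help the scheme and the rule.

Let $f$ be the decision function of the rule. Let $\hat f_{c,k}$ be the uniform average of $f(c,\chi)\chi_k$ over $\chi$. Then
$$\mathcal E\ge\frac\beta{2B}\sum_{c=(a,j)}\theta_j\,(1-\hat f_{c,h_c}),\tag{9}$$
and Bessel's inequality gives $\sum_k\hat f_{c,k}^{\,2}\le1$.

Fix $c=(a,j)$ and condition on the other indices. Apply Lemma 2 with $\psi_k=\hat f_{c,k}^{\,2}$, where $Q_k$ corresponds to $h_c=k$ and $Q_0$ makes $\chi$ uniform in block $c$. With $y=\omega_i\theta_j$, the integral in that lemma is
$$1+\frac\beta{l_iB}\Big(\frac{(1+y)^{1+\eta}+(1-y)^{1+\eta}}2-1\Big).$$
As $y\to0$, we may eventually take $b_i=(1+2\eta)\beta\omega_i^2\theta_j^2/(2l_iB)$.

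In both models $\sum_i\omega_i^2M_i/v_i=\xi_M/\tau_0^2$. Hence $\xi_M\le t_j$ implies $I\le(1-\eta)\ln K$. Lemma 2 and Cauchy–Schwarz now give
$$E(1-\hat f_{c,h_c})\ge P(\xi_M\le t_j)-o(1).$$
Since $\beta\theta_j/2\sim\sqrt{1-3\eta}\,\rho(d)\,t_j^{-1/2}$, the assertion follows from (9).

*Model (N).* Take $B=J\lfloor(s-1)/J\rfloor$ disjoint blocks of $K=\lfloor(p-1)/s\rfloor$ coordinates among $\tilde x=(x_2,\dots,x_p)$. Let $\vartheta\in\mathbb R^{p-1}$ have the value $\theta_j$ at position $h_c$ of each block $c$ of level $j$, and zeros elsewhere, where
$$\theta_j^2=2(1-3\eta)\tau_0^2\ln K/t_j.$$
The norm $\sigma=\|\vartheta\|$ is nonrandom, and $\sigma^2=O(\rho(d))\to0$. With $\Delta'=\sqrt{\Delta^2-\sigma^2}$, put
$$\mu_1=(\Delta'/2,\ \omega_1\vartheta),\qquad \mu_2=(-\Delta'/2,\ -\omega_2\vartheta).$$
These populations belong to (N).

Include the auxiliary randomisation in $T$. For a block $c$ of level $j$, put $\psi_k=P(h_c=k\mid T)$. This block contributes $\theta_j^2(1-E\psi_{h_c})$ to $E\|\vartheta-E(\vartheta\mid T)\|^2$.

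Condition on the other indices and apply Lemma 2, with $Q_0$ having zero means in block $c$. Here $b_i=(1+\eta)\omega_i^2\theta_j^2/2$, so again $\xi_M\le t_j$ implies $I\le(1-\eta)\ln K$. Thus
$$E\|\vartheta-E(\vartheta\mid T)\|^2\ge\frac BJ\sum_j\theta_j^2\,\{P(\xi_M\le t_j)-o(1)\}.\tag{10}$$

It remains to bound the regret of an arbitrary rule, linear or not, by this estimation error. Define
$$\zeta=\vartheta^\top\tilde x/\sigma,\qquad y=\{\Delta'x_1-\ln(l_2/l_1)-(\omega_1^2-\omega_2^2)\sigma^2/2\}/\sigma.$$
The densities satisfy $l_1p_1/(l_2p_2)=e^{\sigma(y+\zeta)}$. Fix $H>0$. Uniformly for $|y|,|\zeta|\le H$,
$$|l_1p_1-l_2p_2|\,dx=(\kappa+o(1))\,\sigma^2|y+\zeta|\,dy\,\Gamma(d\tilde x),$$
where $\Gamma$ is the standard normal law on $\mathbb R^{p-1}$.

Let $\tilde x\sim\Gamma$ be independent of $(\vartheta,T)$, so that $\zeta$ is standard normal. Let $\bar\zeta$ be $\zeta$ clipped to $[-H,H]$. If $f$ is the decision function of the rule, its average ERR is at least
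$$(\kappa+o(1))\sigma^2\Big\{\frac12E\int_{-H}^H\big(|y+\bar\zeta|-(y+\bar\zeta)f\big)dy-4H^2P(|\zeta|>H)\Big\}.$$

The function $f$ depends only on $T,\tilde x,y$. Given $(T,\tilde x)$, the mean of $(y+\bar\zeta)f$ is therefore at most $|y+E(\bar\zeta\mid T,\tilde x)|$. Since $\int_{-H}^H|y+z|\,dy=H^2+z^2$ for $|z|\le H$, the expected integral is at least $E\operatorname{Var}(\bar\zeta\mid T,\tilde x)$. This differs by at most $2\|\zeta-\bar\zeta\|_{L^2}$ from
$$E\operatorname{Var}(\zeta\mid T,\tilde x)=\sigma^{-2}E\|\vartheta-E(\vartheta\mid T)\|^2.$$
Letting $H\to\infty$ slowly, we find that the average ERR is at least
$$\frac\kappa2E\|\vartheta-E(\vartheta\mid T)\|^2-o(\sigma^2).$$
Now use (10) and $\kappa B\theta_j^2/2\sim(1-3\eta)\rho(d)/t_j$. ∎

*Proof of Theorem 1.* The exceptional event contributes $o(\rho(d))$ to ERR. Conditionally on its complement, the variables
$$\frac{\rho(M)}{\rho(d)}=\Big(\omega_1\frac{d_1}{M_1}+\omega_2\frac{d_2}{M_2}\Big)^r$$
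are bounded by $c^{-r}$ and converge in distribution to $\xi^{-r}$. Their weak norms therefore converge to $\|\xi^{-r}\|_*$, and Lemma 1 gives the upper bound.

Under a blind scheme the law of $\xi_M$ does not depend on the populations, and here it converges to the law of $\xi$. Apply Lemma 3 with $J=1$ and $t_1$ a continuity point of this law. Let $\eta\to0$ and take the supremum over $t_1$. By right continuity, this is the supremum over all $t>0$. ∎

*Proof of Theorem 2.* (a) Put $t(u)=q\,u^{1/(r+1)}$ and apply Lemma 3 with $t_j=t(j/J)$. Let $\Psi(t)=P(\xi_M\le t)$ under the resulting prior. Since $\Psi$ is nondecreasing and at most one,
$$\frac1J\sum_j\frac{\Psi(t_j)}{t_j^{\,r}}\ge\int_0^1\frac{\Psi(t(u))}{t(u)^r}\,du-e_J,\qquad e_J=\int_0^1t(u)^{-r}du-\frac1J\sum_jt_j^{-r}.$$
Here $e_J\to0$ as $J\to\infty$, independently of the scheme. Changing variables,
$$\int_0^1\frac{\Psi(t(u))}{t(u)^r}\,du=\frac{r+1}{q^{r+1}}\int_0^q\Psi(t)\,dt\ge\frac{r+1}{q^{r+1}}\,(q-E\xi_M)\ge q^{-r}-o(1).$$
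The last step uses $(r+1)(q-1)=q$. Let $J\to\infty$ and $\eta\to0$, and note that $q^{-r}\rho(d)=\rho(qd)$.

(b) Since $E(qU^{1/r})=1$, we have $Ek_i\sim d_i$. Moreover $M_i\ge\varepsilon d_i$ and $\rho(M)\le\rho(qd)/U$. As $\|1/U\|_*=1$, Lemma 1 applies and gives the bound.

(c) The variables $\xi_M$ are tight. Let $\xi$ be a subsequential limit. Fatou's lemma gives $E\xi\le1$, and Lemma 3 with $J=1$ gives $P(\xi\le t)\le(t/q)^r$. Thus $\xi$ stochastically dominates $qU^{1/r}$, whose mean is one. The two laws must coincide. ∎

*Proof of the Corollary.* Given the quotas, the total size under DIS is the larger of two negative binomial waiting times. They have means $k_i/\pi_i$ and variances at most $k_i/\pi_i^2$. The mean total size is therefore
$$\max_i(k_i/\pi_i)+O(\sqrt{k_1+k_2}).$$

For fixed comparable quotas, the law of large numbers gives $M_i/d_i\to1$ in probability, and $M_i\ge k_i\ge cd_i$ for some $c>0$. Theorem 1 with $\xi=1$ proves (a).

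For any stopping rule on the mixture with finite mean, Wald's identity gives $EM_i=\pi_iE(M_1+M_2)$. So (c) follows from Theorem 2(a). For the quotas (2), the mean total size is $(1+\varepsilon)n+O(\sqrt n)$, and Theorem 2(a, b) proves (b). ∎

These results also give the best design when the populations can be sampled separately at fixed unit costs $c_1,c_2$. For a mean budget $b$, take $d_i$ proportional to $\sqrt{v_i/c_i}$ with $c_1d_1+c_2d_2=b$. Then $\xi_M=(c_1M_1+c_2M_2)/b$. By Theorem 2, under R, separate samples of the random sizes (2) are asymptotically minimax among all schemes of mean cost at most $b$. Looking at the features, whether to choose the population or to stop, brings no further first-order gain.

The gain concerns the minimax regret averaged over the draw of the quotas, under a constraint on the *mean* size. Under a hard limit $M_i\le d_i$, Lemma 3 with $J=1$ and $t_1=1$ shows that no scheme asymptotically beats $\rho(d)$. The factors two and three are proved for models (N) and (L) only. For other VC classes, Theorem 3 gives an upper bound that need not be sharp.

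**References**

[1] K. Dučinskas, An asymptotic expansion of the expected regret risk of classification under double inverse sampling scheme, *Liet. Mat. Rink.*, **37**(I), 187–192 (1997).

[2] K. Dučinskas, Analysis of the risk regret for classification of Gamma populations, *Informatica*, **9**, 401–414 (1998).

[3] T. C. Kao and G. P. McCabe, Optimal sample allocation for normal discrimination and logistic regression under stratified sampling, *J. Amer. Statist. Assoc.*, **86**, 432–436 (1991).

[4] J. Wolfowitz, Minimax estimates of the mean of a normal distribution with known variance, *Ann. Math. Statist.*, **21**, 218–230 (1950).

[5] T. T. Cai and L. Zhang, High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data, *J. Roy. Statist. Soc. B*, **81**, 675–705 (2019).

[6] F. Abramovich and V. Grinshtein, High-dimensional classification by sparse logistic regression, *IEEE Trans. Inform. Theory*, **65**, 3068–3079 (2019).

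[7] M. E. Mathiasen, J. Qian and N. Zhivotovskiy, An optimal agnostic PAC algorithm, arXiv:2608.06363 (2026).

[8] D. L. Donoho, I. M. Johnstone, J. C. Hoch and A. S. Stern, Maximum entropy and the nearly black object, *J. Roy. Statist. Soc. B*, **54**, 41–81 (1992).

[9] A. Kontorovich and I. Pinelis, Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model, *Ann. Statist.*, **47**, 2822–2854 (2019).

[10] J. Niles-Weed and I. Zadik, The all-or-nothing phenomenon in sparse tensor PCA, *NeurIPS* (2020).

[11] D. Guo, S. Shamai and S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, *IEEE Trans. Inform. Theory*, **51**, 1261–1282 (2005).

[12] I. Zadik, A Bayesian proof and interpretation of Talagrand's majorizing measure theorem, preprint (2026).

[13] D. P. Helmbold and M. K. Warmuth, On weak learning, *J. Comput. System Sci.*, **50**, 551–573 (1995).

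[14] Y. Polyanskiy, H. V. Poor and S. Verdú, Feedback in the non-asymptotic regime, *IEEE Trans. Inform. Theory*, **57**, 4903–4925 (2011).

[15] S. Chatterjee, A simple invariance theorem, arXiv:math/0508213 (2005).

[16] V. Chernozhukov, D. Chetverikov and K. Kato, Gaussian approximation of suprema of empirical processes, *Ann. Statist.*, **42**, 1564–1597 (2014).

[17] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer (1996).

**Summary.** Two models with $s$ relevant features out of $p$ are considered, with $p/s\to\infty$ and sample sizes much larger than $s\ln(p/s)$. In the first, the populations are normal with identity covariance and fixed separation, and $s\to\infty$. In the second, they are arbitrary but have a sparse linear Bayes rule. The exact asymptotic minimax expected risk regret over all sequential training schemes of a given mean size is found. It is attained by random quotas, which need respectively one half and one third as many observations on average as fixed quotas.
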